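Claude

*Autonomous unpublished manuscript*

UDC 519.35

# THE NUMBER OF MULTIPLIERS IN EXACT CONDITIONS FOR A MINIMAX WITH COUPLED CONSTRAINTS

Sotskov ([1], Theorem 1) found a necessary condition for a minimax under constraints that connect the two variables. It has an unusual form: for *every* multiplier of the inner problem there must *exist* a second multiplier. We ask how many multipliers are needed to say the same thing in the customary form, "there exist multipliers such that…".

For $N$ linear constraints and a fixed number $n$ of inner variables, the answer in the worst case is of order $N^{n+1}$. The lower bound holds for systems of linear equations and convex restrictions of bounded dimension, even if a choice among $2^{N^{1-\varepsilon}}$ systems is allowed. For $n=1$, the order $N^2$ is also optimal among nonconvex polynomial systems of bounded degree, when both multipliers and polynomials are counted. Finally, we give an example with second-order cone constraints for which no finite semidefinite system suffices. No complexity hypothesis is used.

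**Problem (1)–(2).** Let $y\in\mathbb R^m$ and $x\in\mathbb R^n$, $n\ge1$, and let $A,B$ be matrices with $N$ rows. Put

$$\mathfrak M(y)=\{x\mid Ay+Bx\le0\},\qquad D=\{y\mid \mathfrak M(y)\ne\emptyset\}.\tag{1}$$

We wish to recognize whether the origin solves

$$\min_{y\in D}\ \max_{x\in\mathfrak M(y)}\ \big(\langle p,y\rangle+\langle q,x\rangle\big).\tag{2}$$

Call $(A,B,q)$ *admissible* if some point satisfies all the constraints strictly, $\mathfrak M(0)=\{0\}$, and the inner maximizer is unique for each $y\in D$. Compactness then gives $|x|\le C|y|$ on the feasible set. Hence all the hypotheses of Theorem 1 of ([1]) hold, including Hausdorff continuity and stability of the maximizer. In the notation of ([1]), this is the case $\overline K(0)=\{0\}$, with no equality constraint.

Write

$$w(y)=\max_{x\in\mathfrak M(y)}\langle q,x\rangle,\qquad 
\Sigma=\{p\mid \langle p,y\rangle+w(y)\ge0\ \text{ for all }y\in D\}.$$

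By homogeneity, the origin is a local or global solution of (2) exactly when $p\in\Sigma$. Let $\Lambda=\{\lambda\ge0\mid B^{\mathsf T}\lambda=q\}$. Sotskov's condition reads: for every $\lambda\in\Lambda$ there is $\mu$ with

$$\mu\ge0,\qquad B^{\mathsf T}\mu=0,\qquad p=A^{\mathsf T}(\lambda-\mu).\tag{3}$$

**Assertion 1.** *For an admissible triple, this condition is equivalent to $p\in\Sigma$. It suffices to impose it at the vertices of $\Lambda$, which gives a linear system with at most $N\binom Nn$ nonnegative multipliers.*

*Proof.* By linear programming duality, $w(y)=\min_{\lambda\in\Lambda}\langle-A^{\mathsf T}\lambda,y\rangle$ on $D$, and the minimum is attained at a vertex. By Farkas' lemma, $p-A^{\mathsf T}\lambda$ is nonnegative on $D$ exactly when (3) is solvable. Since $B$ has rank $n$, there are at most $\binom Nn$ vertices. ∎

We now describe the competing conditions. A *convex system of order $b$ and size $T$* has the form

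$$\Phi_0(p,\mu)=0,\qquad \Phi_t(p,\mu)\in Q_t\quad(t=1,\dots,T),\tag{4}$$

where the maps $\Phi_t$ are affine and the $Q_t\subset\mathbb R^b$ are arbitrary convex sets. The dimension of $\mu$ and the number of linear equations are unrestricted. The system *accepts* $p$ if it has a solution $\mu$. For a Kuhn–Tucker system, $b=1$ and $T$ is the number of nonnegative multipliers.

A *rule* is a finite list of systems, called *alternatives*. It accepts $p$ if one of them does. (The example in ([1]) ends with such an "or".) A rule is *exact* if it accepts precisely $\Sigma$. Its data may depend on $A,B,q$ in any way. A necessary condition which is not exact accepts some $p$ for which the outer objective decreases linearly along a feasible ray.

**Theorem 1.** *Fix integers $n,b\ge1$ and $0<\varepsilon<1$. There is $c>0$ such that, for every sufficiently large $N$, some admissible triple with $n$ inner variables, at most $N$ constraints and $m\le N$ has the following property. Every exact rule consisting of at most $2^{N^{1-\varepsilon}}$ convex systems of order $b$ contains a system of size at least*

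$$cN^{n+1}.$$

Thus, in this class of rules, the count in Assertion 1 can be improved by at most a constant factor.

Conditions asserting the existence of one multiplier vector, such as formula (1.1) of ([2]), have size at most $N$. Testing local optimality in linear bilevel programs is NP-hard ([3]), whereas for a fixed number of inner variables, enumeration of bases gives polynomial algorithms ([4]). We know of no earlier unconditional lower bound for the size of exact multiplier rules.

The closest results concern extended formulations of polytopes. Conforti, Di Summa and Faenza ([5]) proved that the number of extra variables in Balas's formulation for two polytopes has optimal order among formulations of polynomial size. Kwan, Sauermann and Zhao ([6]) and Balla ([7]) found polytopes of small dimension that admit almost no compression. Here we must generate an incompressible family of about $N^{n+1}$ inequalities from only $N$ constraints and $n$ inner variables. It must also remain incompressible when $\Sigma$ is divided among alternatives.

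The proof rests on three facts. The first lets each inner variable impose one facial disjunction in the sense of Balas ([8]).

**Assertion 2.** *Let a cone $D$ be given by finitely many linear inequalities. For $k=1,\dots,n$, let $(\ell_{k\alpha})_\alpha$ be a finite nonempty family of linear forms, nonnegative on $D$. Suppose that at some point all the inequalities are strict and all the forms are positive. Then the constraints*

$$y\in D,\qquad x_k\ge0,\qquad x_k\le\ell_{k\alpha}(y)\quad\text{for all }k,\alpha,\tag{5}$$

*with $q=(1,\dots,1)$, form an admissible triple. Put*

$$F=\{y\in D\mid \text{for each }k\text{ there is }\alpha\text{ with }\ell_{k\alpha}(y)=0\}.$$

*Every $p\in\Sigma$ is nonnegative on $F$. Conversely, if $p$ is nonnegative on $F$, then $\eta p\in\Sigma$ for all small $\eta>0$.*

*Proof.* The sets $\mathfrak M(y)$ are boxes, so admissibility is immediate and $w=\sum_k\min_\alpha\ell_{k\alpha}$. This function is nonnegative on $D$ and has zero set $F$, which gives the first claim. Since $\langle\eta p,\cdot\rangle+w$ is concave and positively homogeneous, its sign need only be checked on finitely many generators of $D$. At each generator either $w>0$, or $w=0$ and $\langle p,\cdot\rangle\ge0$. ∎

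The second fact adapts the nearly orthogonal vectors of Alon and Szegedy ([9]), which also underlie ([7]). We choose the vectors by random linear maps, so that they are indexed by a group. A character of $\mathbb F_2^h$ means a homomorphism into $\{\pm1\}$.

**Assertion 3.** *For every $\gamma>0$ there are $\delta>0$ and an integer $\kappa$ with the following property. If $V=\mathbb F_2^h$ and $M=2^h$ is sufficiently large, there is $g:V\to[0,\infty)$ such that:*

*a) $g(0)>0$, and $g$ is a linear combination of at most $M^\gamma$ characters;*

*b) $g$ is nonzero at no more than $M^{1-\delta}$ points;*

*c) among any $\kappa$ distinct points of $V$ there are two, $a$ and $a'$, with $g(a+a')=0$.*

*Proof.* Choose a prime $\pi\ge7$ such that $\nu=4\pi$ satisfies $40(\log_2\nu)/\nu<\gamma$. On $\mathbb F_2^\nu$ put

$$g_0(u)=\Big(\sum_{i=1}^\nu(-1)^{u_i}\Big)^2.$$

Call $U\subset\mathbb F_2^\nu$ a clique if $g_0(u+u')\ne0$ for all $u,u'\in U$.

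We first recall the Frankl–Wilson argument ([10]) bounding $|U|$. View $U$ as a set of $\pm1$ vectors, no two orthogonal. Divide it into four classes according to the first coordinate and the parity of the number of minus signs. For distinct $u,u'$ in one class, $\langle u,u'\rangle$ is a nonzero multiple of $4$ in $(-4\pi,4\pi)$, and so is not divisible by $\pi$. Therefore the matrix $(1-\langle u,u'\rangle^{\pi-1})$ on that class is the identity modulo $\pi$. Its rank is at most the number of multilinear monomials of degree less than $\pi$. The entropy bound for binomial sums gives

$$|U|\le4\sum_{i<\nu/4}\binom\nu i\le4\cdot2^{0.82\nu}\le2^{0.9\nu}.\tag{6}$$

Let $s=\lceil20h/\nu\rceil\le h$. Take independent uniformly random linear maps $H_1,\dots,H_s:V\to\mathbb F_2^\nu$, and put

$$g(a)=\prod_{i=1}^s g_0(H_ia).$$

This is a sum of $\nu^{2s}\le\nu^2M^{40(\log_2\nu)/\nu}$ characters, so a) holds for large $M$.

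For $a\ne0$ the vectors $H_ia$ are independent and uniform. Hence $g(a)\ne0$ with probability $\big(1-2^{-\nu}\binom\nu{\nu/2}\big)^s$. This is at most $M^{-2\delta}$ for some $\delta=\delta(\nu)\in(0,\frac12]$. By Markov's inequality, b) fails with probability at most $2M^{-\delta}$.

Put $k=2^\nu+1$ and $\kappa=2^k$. A set violating c) contains $k$ linearly independent vectors, and its image under each $H_i$ is a clique $U_i$. There are at most $M^k$ choices of the vectors and at most $2^{2^\nu s}\le M^{k-1}$ choices of the cliques. For a fixed choice, all $ks$ images are independent and uniform. By (6), they lie in the prescribed cliques with probability at most $2^{-0.1\nu sk}\le M^{-2k}$. Thus c) fails with probability at most $1/M$. For large $M$, some choice of the maps satisfies a)–c). ∎

The third fact bounds the size of one convex system. This use of Ramsey's theorem follows Averkov ([11]) and Saunderson ([12]).

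**Assertion 4.** *Let $G$ be the set accepted by (4). Let $(p_i,e_i)$, $i\in I$, be a finite family such that*

$$p_i\in G,\qquad \langle p_i,e_i\rangle>0,\qquad \langle p,e_i\rangle\ge0\quad\text{for all }p\in G.$$

*Call distinct indices $i,i'$ linked if $\langle p_i,e_{i'}\rangle>0$ and $\langle p_{i'},e_i\rangle>0$. If no $K$ indices are pairwise linked, then $|I|\le C(K,b)(T+1)$.*

*Proof.* Choose solutions $\zeta_i=(p_i,\mu_i)$ of (4), and put $Z_i=\{i'\mid\langle p_{i'},e_i\rangle=0\}$. The indices with $Z_i=\emptyset$ are pairwise linked, so there are fewer than $K$ of them.

If $Z_i\ne\emptyset$, there is $t\in\{1,\dots,T\}$ such that

$$\Phi_t(\zeta_i)\notin\operatorname{aff}\{\Phi_t(\zeta_{i'})\mid i'\in Z_i\}.\tag{7}$$

Indeed, let $\bar\zeta$ be the mean of the $\zeta_{i'}$, $i'\in Z_i$. Then $\Phi_t(\bar\zeta)$ lies in the relative interior of the convex hull of their images. If (7) failed for every $t$, the point $\bar\zeta+\sigma(\bar\zeta-\zeta_i)$ would solve (4) for small $\sigma>0$. But its $p$-component has the negative value $-\sigma\langle p_i,e_i\rangle$ at $e_i$, a contradiction.

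Assign each such $i$ to one $t$ satisfying (7). Suppose $i_1,\dots,i_s$ are assigned to $t$ and $i_k\in Z_{i_l}$ whenever $k<l$. Then the points $\Phi_t(\zeta_{i_l})$ are affinely independent, so $s\le b+1$.

Order $I$ linearly. For each pair $i<i'$, either the indices are linked, or $i\in Z_{i'}$, or $i'\in Z_i$. Colour the pair by the first case that holds. Among the indices assigned to $t$, a monochromatic set has fewer than $K$ elements in the first colour and fewer than $b+2$ in the others. The number of these indices is therefore less than the Ramsey number $\mathcal R(K,b+2,b+2)$. ∎

*Proof of Theorem 1.* We first construct the problem. Let $R$ be the largest power of two with $(6n+1)R\le N$. Let $S$ be the power of two in $[R^{\varepsilon/2},2R^{\varepsilon/2})$, and put $r=R/S$, $M=SR^n$. For large $N$,

$$rM=R^{n+1},\qquad 2N^{1-\varepsilon}\le r\le M.\tag{8}$$

Apply Assertion 3 with $\gamma=\varepsilon/(2n+2)$. Then $g=\sum_{\chi\in\mathcal X}g_\chi\chi$ for a set $\mathcal X$ of at most $M^\gamma\le S$ characters. Decompose

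$$V=V_0\oplus V_1\oplus\dots\oplus V_n,\qquad |V_0|=S,\quad |V_1|=\dots=|V_n|=R.$$

Take variables $\theta_\alpha$ for $\alpha\in V_0$, and $u_{k\chi},z_{k\chi}$ for $1\le k\le n$, $\chi\in\mathcal X$. Use the abbreviations

$$\tau=2\sum_{\alpha\in V_0}\theta_\alpha,\qquad z_{0\chi}=\sum_{\alpha\in V_0}\chi(\alpha)\theta_\alpha.$$

Define a cone $D_0$ by

$$\theta_\alpha\ge0,\qquad |z_{k\chi}-z_{k-1,\chi}|\le\tau-u_{k\chi},\qquad |z_{k\chi}+z_{k-1,\chi}|\le\tau+u_{k\chi}.\tag{9}$$

These are at most $(4n+1)S$ linear inequalities, and they imply $|u_{k\chi}|\le\tau$. Let $D=D_0^r$, with a superscript $j$ marking the $j$-th factor. Put

$$\ell_{k\alpha}(y)=\sum_{j=1}^r\sum_{\chi\in\mathcal X}\big(\tau^j-\chi(\alpha)u^j_{k\chi}\big),\qquad 1\le k\le n,\quad\alpha\in V_k.$$

Every summand is nonnegative on $D$. When all $\theta^j_\alpha$ equal $1$ and the other variables vanish, the inequalities (9) are strict and the forms are positive. So Assertion 2 applies. The resulting triple has $m\le(2n+1)R\le N$ and at most $(4n+1)R+n(R+1)\le N$ constraints.

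Let $y\in F$, and choose $\alpha_k\in V_k$ with $\ell_{k\alpha_k}(y)=0$. Then $u^j_{k\chi}=\chi(\alpha_k)\tau^j$, and (9) forces $z^j_{k\chi}=\chi(\alpha_k)z^j_{k-1,\chi}$. Hence

$$z^j_{n\chi}=\sum_{\alpha\in V_0}\theta^j_\alpha\,\chi(\alpha+\alpha_1+\dots+\alpha_n).$$

For $v=(v_1,\dots,v_r)\in V^r$, define $p_v$ by

$$\langle p_v,y\rangle=\eta\sum_{j=1}^r\sum_{\chi\in\mathcal X}g_\chi\,\chi(v_j)\,z^j_{n\chi}.$$

At the point $y\in F$ just considered, this equals

$$\eta\sum_{j,\alpha}\theta^j_\alpha\, g(v_j+\alpha+\alpha_1+\dots+\alpha_n)\ge0.$$

By Assertion 2, we can fix $\eta>0$ so that all $p_v$ lie in $\Sigma$.

For $j\le r$ and $a=\alpha_0+\dots+\alpha_n\in V$, with $\alpha_k\in V_k$, define a point $e_{ja}$ as follows. It vanishes outside the $j$-th factor. In that factor $\theta_{\alpha_0}=1$, the other $\theta_\alpha$ vanish, and

$$u_{k\chi}=2\chi(\alpha_k),\qquad z_{k\chi}=\chi(\alpha_0+\dots+\alpha_k).$$

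Then $e_{ja}\in F$, so every element of $\Sigma$ is nonnegative at $e_{ja}$. Moreover,

$$\langle p_v,e_{ja}\rangle=\eta\,g(v_j+a).\tag{10}$$

Now consider an exact rule as in the theorem. By (8), one alternative, of size $T$ say, accepts $p_v$ for all $v$ in a set $W\subset V^r$ with $|W|\ge2^{-r/2}M^r$.

We pass to a well-spread part of $W$ by the device of ([13]). Choose a maximal set $J_0\subset\{1,\dots,r\}$ on which at least a fraction $(2/M)^{|J_0|}$ of the elements of $W$ have one common restriction. The empty set qualifies, so $J_0$ exists. Let $W'$ consist of the elements with that restriction. From

$$M^{r-|J_0|}\ge|W'|\ge(2/M)^{|J_0|}\,2^{-r/2}M^r$$

we get $|J_0|\le r/2$. Thus the complement $J$ has at least $r/2$ elements. By maximality, a uniform $v\in W'$ satisfies

$$\Pr\big[v|_E=\beta\big]\le(2/M)^{|E|}\qquad\text{for all }E\subset J,\ \beta\in V^E.\tag{11}$$

For each $j\in J$, draw $M/4$ uniform samples from $W'$ and give them the label $j$. All draws are independent. If sample $i$ has vector $v^i$ and label $j_i$, put

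$$a_i=v^i_{j_i},\qquad p_i=p_{v^i},\qquad e_i=e_{j_ia_i}.$$

By (10), $\langle p_i,e_i\rangle=\eta g(0)>0$. We shall remove two kinds of configurations.

The first is a pair of samples with the same label and the same $a_i$. By (11), the expected number of these pairs is at most

$$|J|\cdot\tfrac12(M/4)^2\cdot\frac2M=\frac{|J|M}{16}.$$

The second is a set of $k_0=\lceil1+8/\delta\rceil$ pairwise linked samples with distinct labels. Fix $k_0$ samples with distinct labels and reveal them in turn. By (10), the $l$-th can be linked to an earlier sample $i$ only if its coordinate $j_i$ lies in $a_i+\operatorname{supp}g$. By b) and (11), the conditional probability that this holds for all $l-1$ earlier samples is at most $(2M^{-\delta})^{l-1}$. There are at most $M^2$ samples in all, and $2M^{-\delta}\le M^{-\delta/2}$ for large $M$. The expected number of these sets is therefore at most

$$M^{2k_0}\,M^{-\delta k_0(k_0-1)/4}\le1.$$

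Choose an outcome with at most $|J|M/16+1$ configurations of the two kinds, and delete one sample from each. At least $|J|M/8\ge rM/16$ samples remain.

A pairwise linked set of remaining samples has fewer than $k_0$ labels. Within one label, the $a_i$ are distinct and satisfy $g(a_i+a_{i'})\ne0$, so by c) there are fewer than $\kappa$ of them. Assertion 4 applies with $K=k_0\kappa$, which depends only on $n$ and $\varepsilon$. It gives

$$T+1\ge\frac{R^{n+1}}{16\,C(K,b)}.$$

Since $R>N/(12n+2)$, the theorem follows. ∎

**Remark 1.** Theorem 1 covers a system (4) supplemented by at most $N^{1-\varepsilon}$ binary variables or complementarity relations between affine functions, since each of these doubles the number of alternatives. Some limit on that number is needed. By Carathéodory's theorem, every polyhedron in $\mathbb R^m$ is a finite union of sets accepted by linear systems of size at most $m+1$.

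**Remark 2.** The growth requires both coupling and a restricted outer domain. For uncoupled constraints, $\Sigma$ is the dual cone of $D$, and $N$ multipliers suffice. In the other case treated in ([1]), where $Bx<0$ is solvable, $D=\mathbb R^m$ and $\Sigma$ has at most one point. On the other hand, deleting $x_k\ge0$ from (5) does not change $\Sigma$. Our bounds for linear constraints therefore also hold in the setting of ([2]), with separate outer constraints $y\in D$ and strictly feasible inner constraints.

For one inner variable, convexity of the systems can be dispensed with. An *algebraic system of degree $d$ and size $T$* is any Boolean combination of sign conditions on at most $T$ real polynomials of degree at most $d$ in $p$ and $\mu\in\mathbb R^T$. Acceptance and exactness are defined as before.

**Theorem 2.** *For every $h\ge2$ there is an admissible triple with $n=1$, $m=3h$ and $N=5h+2$ with the following property. If an exact rule consists of $L$ algebraic systems of degree $d\ge1$ and size $T$, then*

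$$\log_2L+(3T+2h)\log_2(4d+4)\ge h^2.$$

In particular, for fixed $d$, no rule with $2^{o(N^2)}$ alternatives of size $o(N^2)$ is exact for large $N$. Assertion 1 gives a single exact linear system of size at most $2N^2$ for this triple.

*Proof.* We use repeated reflections, as in ([14]), in the form for $s^2$ familiar from ([15]). We then count connected components, as in ([16]).

Take variables $\theta_l,\xi_l$ for $1\le l\le h$, and $s_0,\dots,s_{h-1}$. Write $\tau=\sum_l\theta_l$ and $s_h=\sum_l\xi_l$. Define $D$ by the $4h+1$ inequalities

$$0\le\xi_l\le2^h\theta_l,\qquad s_0\le\tau,\qquad |s_i-2^{i-1}\tau|\le s_{i-1}\quad(1\le i\le h).$$

Use the forms $\ell_{1l}=\tau-\theta_l$ in Assertion 2. Its strictness hypothesis holds at $\theta_l=1/h$, $\xi_l=2^{h-1}/h$, $s_i=2^{i-1}$. The resulting triple has $5h+2$ constraints. The only point of $D$ with $\tau=0$ is the origin, so we may normalize $\tau=1$.

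Let $\phi$ be the piecewise linear interpolant of $s^2$ at the integers. It increases on $[0,\infty)$ and equals $s$ on $[0,1]$. For integer $a$ it satisfies $\phi(s)=\phi(|s-a|)+2as-a^2$. Applying this with $s=s_i$, $a=2^{i-1}$ and summing, we obtain

$$\phi(s_h)\le U(y):=s_0+\sum_{i=1}^h\big(2^is_i-4^{i-1}\tau\big).\tag{12}$$

For each $s_h\in[0,2^h]$, the choice $s_{i-1}=|s_i-2^{i-1}|$ is feasible and gives equality.

For $\omega\in[0,2^h]^h$ put

$$\langle p_\omega,y\rangle=U(y)+\sum_{l=1}^h\Big(\big(\omega_l^2-\tfrac14\big)\theta_l-2\omega_l\xi_l\Big).$$

The set $F\cap\{\tau=1\}$ consists of $h$ pieces. On the $l$-th piece, $\theta_l=1$, $\xi_l=s_h$, and the other $\theta,\xi$ vanish. By (12), the minimum of $p_\omega$ on that piece is

$$\min_{i=0,\dots,2^h}(i-\omega_l)^2-\tfrac14.$$

This is nonnegative exactly when $\omega_l-\frac12$ is an integer. Hence, by Assertion 2, for small $\eta>0$ the set

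$$\Omega=\{\omega\in[0,2^h]^h\mid\eta p_\omega\in\Sigma\}$$

has exactly $2^{h^2}$ points.

Substitute $p=\eta p_\omega$ in an exact rule. Its polynomials then have degree at most $2d$ in $(\omega,\mu)$. Split each alternative into at most $3^T$ sign patterns. Express each strict sign $\pm f>0$ as $\pm f\rho^2=1$, with a new variable $\rho$. Express $0\le\omega_l\le2^h$ as $\omega_l(2^h-\omega_l)=\sigma_l^2$.

Thus $\Omega$ is the union of the projections of at most $3^TL$ real algebraic sets. Each is defined by equations of degree at most $\Delta=2d+2$ in $k\le2T+2h$ variables. By Milnor's theorem ([17]), such a set has at most $\Delta(2\Delta-1)^{k-1}$ connected components. Each component projects to one point of $\Omega$. Consequently

$$2^{h^2}\le L\,3^T(4d+4)^{2T+2h}\le L\,(4d+4)^{3T+2h}.\qquad∎$$

**Remark 3.** For $n\ge2$ we do not determine the optimal size of nonconvex algebraic rules. Theorem 1 also leaves aside semidefinite multipliers of unbounded order. For the nonpolyhedral constraints allowed in ([1]), however, even these can fail.

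**Example.** Let $y$ range over the symmetric $5\times5$ matrices, with Frobenius norm $\|y\|$, and let $x\in\mathbb R$. Take the objective $\langle p,y\rangle+x$ and the constraints

$$y_{ij}\ge0,\qquad \sqrt{(y_{ii}-y_{jj})^2+4y_{ij}^2}\le y_{ii}+y_{jj}\qquad(i<j),$$

$$0\le x\le\operatorname{tr}y-\|y\|.$$

The constraint functions are convex and Lipschitz. All constraints are strict at $y_{ii}=1$, $y_{ij}=\frac12$, $x=1$. The set $\mathfrak M(y)$ is the interval $[0,w(y)]$, where $w(y)=\operatorname{tr}y-\|y\|$, so the hypotheses of Theorem 1 of ([1]) hold at the origin. Define $\Sigma$ as before. *We claim that $\Sigma$ is not a finite union of spectrahedral shadows*, that is, of projections of solution sets of linear matrix inequalities.

On $D$,

$$(\operatorname{tr}y)^2-\|y\|^2=2\sum_{i<j}\big(y_{ii}y_{jj}-y_{ij}^2\big),$$

and every summand is nonnegative. Thus $w$ vanishes exactly at the matrices $\xi\xi^{\mathsf T}$ with $\xi\ge0$. Every $p\in\Sigma$ is therefore copositive.

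Conversely, let $p$ be strictly copositive. On the compact set $D\cap\{\operatorname{tr}y=1\}$, the form $p$ is positive near the zeros of $w$, and $w$ is bounded away from zero elsewhere. Hence $\eta p\in\Sigma$ for small $\eta>0$. It follows that the second dual cone $\Sigma^{**}$ is the cone of copositive $5\times5$ matrices.

Finite intersections and dual cones of spectrahedral shadows are spectrahedral shadows ([18]). If $\Sigma$ were a finite union of shadows $G_i$, then $\Sigma^{**}=(\bigcap_iG_i^*)^*$ would be a shadow. But Bodirsky, Kummer and Thom ([19]) proved that the copositive cone of order $5$ is not one. Thus this problem has no exact rule made of finitely many semidefinite systems, whatever their size.
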